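# A packing proof of sequence independent lifting for mixed knapsack sets with GUB constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the semi-continuous knapsack set with nonnegative weights and disjoint generalized upper bound (GUB) constraints. Angulo, Espinoza and Palma lift its generalized flow covers, with at most one item per GUB constraint, by means of a multidimensional function. We give a short proof that this function is superadditive, based on a greedy packing of the cover items. The proof handles any number of summands with disjoint GUB supports, provided that each lies at or above an explicit threshold. Every nonnegative right-hand side involving at most one GUB constraint meets this condition, so their sequence-independent lifting result follows in full. The threshold cannot be dropped or lowered: every point below it violates a superadditivity inequality. In particular, the original statement is false if it is read with no restriction on the domain.

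**Keywords** Knapsack problem · Sequence-independent lifting · Superadditivity · Generalized upper bounds

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

A semi-continuous variable is either zero or lies in a prescribed interval. When several such variables share a capacity, and at most one variable in each group may be active, we obtain the semi-continuous knapsack problem with generalized upper bound constraints (SCKPGUB). It arises, for instance, when the output of each unit in a power system is modeled by a choice among several operating ranges.

Angulo, Espinoza and Palma [1] obtain cuts for this problem by lifting generalized flow cover inequalities. Their main result [1, Theorem 2 and Corollary 1] is that a lower bound $\tilde f(z,v)$ on the lifting function is superadditive, and hence that lifting with it is sequence-independent. Here $z$ is an amount of capacity, and the binary vector $v$ records which GUB constraints are in use. Their proof sorts the cover, derives a closed form for $\tilde f$, and compares optimal solutions in two cases for $v=0$. The sums with $v=e_i$ and $v=e_i+e_j$ are declared analogous.

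In this paper we replace that argument by a greedy packing. We treat each summand as a bin and put the heavy items of one optimal solution into the bins. If all items fit, one bound follows. If some item fits nowhere, a second bound follows, and $\tilde f$ at the sum is the larger of the two bounds. We need no sorting and no closed form, and all vectors $v$ and any number of summands are treated at once.

The domain needs care. The abstract of [1] speaks of a restricted domain, but its Theorem 2 is stated on all of $[0,\infty)\times\{0,1\}^G$, where it is false (Example 1). We prove superadditivity for summands with $z\ge\theta(v)$, for an explicit threshold $\theta$. This includes all summands with $z\ge0$ and $v\in\{0,e_g\}$, which are the ones used in lifting. We also show that no point can be added to this domain. The lifting result of [1] holds with no change in its hypotheses.

Section 2 fixes the notation and reviews earlier work. Section 3 proves superadditivity, deduces sequence independence, and shows that the domain is best possible. Section 4 lists some open questions.

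## 2 Definitions and basic polyhedral results

### 2.1 The problem

Let $M$ be a finite set of items, partitioned into groups $M_g$, $g\in G$, and let $g(k)$ be the group of item $k$. Given $a,m\in\mathbb R_+^M$ and a capacity $b$, define

$$
X_G=\left\{(x,y)\in\{0,1\}^M\times[0,1]^M:\ \sum_{k\in M}(a_kx_k+m_ky_k)\le b,\ \ y\le x,\ \ \sum_{k\in M_g}x_k\le1\ \ \forall g\in G\right\}.
$$

We write $w(S)=\sum_{k\in S}w_k$ for a vector $w$, and $e_g$ for the unit vectors of $\mathbb R^G$.

### 2.2 Literature review

Generalized flow cover inequalities are due to Van Roy and Wolsey [10]. Wolsey [11] introduced superadditivity into lifting, and Gu, Nemhauser and Savelsbergh [5] and Atamtürk [2] extended the method to mixed integer programs. Zeng and Richard [12,13] developed multidimensional superadditive lifting. They also observed that superadditivity is needed only on a problem-dependent set of right-hand sides.

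The function studied here comes from [1], which contains the only earlier argument for $v\ne0$ that we know. As noted there, $\tilde f(\cdot,0)$ is the superadditive flow cover function of Gu et al. [4]. Related one-dimensional functions appear in Marchand and Wolsey [7] and in Letchford and Souli [6]. More recently, Prasad et al. [8] corrected a different superadditivity claim, concerning binary covers, and Qian et al. [9] applied sequential lifting to submodular sets with GUB constraints.

Our proof borrows a standard observation from bin packing and list scheduling (see Graham [3]): an item that fits in no bin gives information about every bin at once.

### 2.3 Polyhedral results

Fix sets $C_U\subseteq C\subseteq M$, where $C$ has at most one item in each group. Put $\xi_k=a_k+m_k$ for $k\in C_U$ and $\xi_k=a_k$ for $k\in C\setminus C_U$. We assume throughout that $(C,C_U)$ is a *generalized cover*, that is, $\Gamma:=\xi(C)-b>0$ and $m(C_U)>0$. Let

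$$
\gamma_k=\min\{1,\xi_k/\Gamma\},\qquad C^+=\{k\in C:\xi_k>\Gamma\}.
$$

The seed inequality is

$$
\sum_{k\in C}\gamma_kx_k+\sum_{k\in C_U}\frac{m_k}{\Gamma}(y_k-x_k)\le\gamma(C)-1. \tag{1}
$$

With a point $(x,y)\in X_G$ we associate

$$
S=\{k\in C:x_k=0\},\qquad s=\sum_{k\in C_U}m_k(x_k-y_k)\ge0. \tag{2}
$$

The slack of (1) at this point is $\gamma(S)-1+s/\Gamma$. The capacity used by $C$ satisfies

$$
\sum_{k\in C}(a_kx_k+m_ky_k)\ \ge\ b+\Gamma-\xi(S)-s, \tag{3}
$$

with equality if $y$ vanishes on $C\setminus C_U$.

The next result explains the choice of seed. It is not used in Sect. 3, and we give a direct proof in the Appendix.

**Theorem 1** ([1, Theorem 1]) *If $m(C_U\cap C^+)>\Gamma$, then (1) defines a facet of the convex hull of $X_G\cap\{x_k=0\ \forall k\notin C\}$.*

## 3 Multidimensional lifting for SCKPGUB

### 3.1 Valid lifting functions

For a set $L\subseteq M\setminus C$, we seek coefficients that make

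$$
\sum_{k\in C}\gamma_kx_k+\sum_{k\in C_U}\frac{m_k}{\Gamma}(y_k-x_k)+\sum_{k\in L}(\alpha_kx_k+\beta_ky_k)\le\gamma(C)-1 \tag{4}
$$

valid for $X_G$. An active item $k\in L$ uses $a_k+m_ky_k$ units of capacity and excludes the cover item of its own group, if there is one. For $v\in\{0,1\}^G$, let $C_v=\{k\in C:v_{g(k)}=1\}$. The exact lifting function at $(z,v)$ is the least slack of (1) when $z$ units of capacity are taken and the items of $C_v$ are excluded.

### 3.2 A lower bound for lifting functions

The relaxation proposed in [1, Eq. (9)] is

$$
\tilde f(z,v)=\gamma(C_v)-1+\min\left\{|B|+\frac s\Gamma:\ B\subseteq C^+\setminus C_v,\ \ s\ge0,\ \ \xi(B)+s\ge z+\Gamma-\xi(C_v)\right\}, \tag{5}
$$

which is defined for every real $z$. Our threshold is

$$
\theta(v)=\xi(C_v)-\max\big(\{\Gamma\}\cup\{\xi_k:k\in C_v\}\big).
$$

Note that $\theta(v)\le0$ whenever $|C_v|\le1$.

Dividing $a,m,b$ and $z$ by $\Gamma$ does not change $X_G$, inequality (4), the value of $\tilde f$, or the condition $z\ge\theta(v)$. **In the rest of Sect. 3 we therefore take $\Gamma=1$.** Put $\rho_k=\xi_k-\gamma_k\ge0$. Then $\gamma_k=1$ on $C^+$, and $\rho_k=0$ outside $C^+$.

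**Proposition 1** *For all $z\in\mathbb R$ and $v\in\{0,1\}^G$,*

$$
\tilde f(z,v)=\min_{C_v\subseteq S\subseteq C}\ \max\{\gamma(S)-1,\ z-\rho(S)\}. \tag{6}
$$

*Proof* Fix $B$ in (5) and let $S=C_v\cup B$. The best choice of $s$ is $\max\{0,z+1-\xi(S)\}$, which gives the value $\gamma(S)-1+s=\max\{\gamma(S)-1,z-\rho(S)\}$. Adding items outside $C^+$ to $S$ leaves $\rho(S)$ unchanged and does not decrease $\gamma(S)$, so allowing them does not change the minimum. □

**Theorem 2** *Let $(z_i,v_i)\in\mathbb R\times\{0,1\}^G$, $i=1,\dots,p$, with $p\ge0$, satisfy $z_i\ge\theta(v_i)$. Let $z=\sum_iz_i$ and $v=\sum_iv_i$, and suppose that $v\in\{0,1\}^G$. Then*

$$
\sum_{i=1}^p\tilde f(z_i,v_i)\le\tilde f(z,v).
$$

*The threshold condition holds, in particular, if each $z_i\ge0$ and each $v_i$ is zero or a unit vector.*

*Proof* Write $t_i=\tilde f(z_i,v_i)$ and $A_i=C_{v_i}$, and let $S$ attain the minimum in (6) for $(z,v)$. The $A_i$ are disjoint subsets of $S$. Say that $T\subseteq C$ *fits* $i$ if $t_i\le z_i-\rho(T)$. By (6),

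$$
\text{if } T\supseteq A_i \text{ does not fit } i,\text{ then } t_i\le\gamma(T)-1. \tag{7}
$$

We build disjoint sets $T_i\subseteq S$ such that

$$
T_i\text{ fits } i,\qquad\text{and}\qquad T_i\supseteq A_i\ \text{ or }\ t_i\le\gamma(T_i). \tag{8}
$$

If $A_i$ fits $i$, start with $T_i=A_i$. Otherwise, (7) gives $z_i-\rho(A_i)<t_i\le\gamma(A_i)-1$, so $z_i<\xi(A_i)-1$. Since $z_i\ge\theta(v_i)$, some $k\in A_i\cap C^+$ has $z_i\ge\xi(A_i)-\xi_k$. Start with $T_i=A_i\setminus\{k\}$. Then $t_i\le\gamma(T_i)\le z_i-\rho(T_i)$, so (8) holds.

Now add unplaced items of $S\cap C^+$ to the sets $T_i$, one at a time and in any order, as long as this can be done with each $T_i$ still fitting $i$. This preserves (8).

If all of $S\cap C^+$ gets placed, then

$$
\sum_it_i\le\sum_i\big(z_i-\rho(T_i)\big)=z-\rho(S).
$$

If some $k\in S\cap C^+$ is left over, then $T_i\cup\{k\}$ does not fit $i$, for any $i$. Hence $t_i\le\gamma(T_i)$ for every $i$, either directly from (8) or from (7) applied to $T_i\cup\{k\}\supseteq A_i$. Therefore

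$$
\sum_it_i\le\sum_i\gamma(T_i)\le\gamma(S\setminus\{k\})=\gamma(S)-1.
$$

In both cases $\sum_it_i\le\max\{\gamma(S)-1,z-\rho(S)\}=\tilde f(z,v)$. □

The next statement is [1, Corollary 1], with its condition on the coefficients written out.

**Corollary 1** *Let $L\subseteq M\setminus C$, and suppose that each $k\in L$ satisfies*

$$
\alpha_k+\beta_k\eta\le\tilde f(a_k+m_k\eta,\ e_{g(k)})\qquad\forall\eta\in[0,1]. \tag{9}
$$

*Then (4) is valid for $X_G$. Since (9) involves one pair $(\alpha_k,\beta_k)$ at a time, the lifting is sequence-independent.*

*Proof* Take $(x,y)\in X_G$, with $S$ and $s$ as in (2). Let $K=\{k\in L:x_k=1\}$, $z=\sum_{k\in K}(a_k+m_ky_k)$ and $v=\sum_{k\in K}e_{g(k)}$. The GUB constraints give $v\in\{0,1\}^G$ and $C_v\subseteq S$. The knapsack constraint and (3) give $s\ge z+1-\xi(S)$. By (9), Theorem 2 and (6), in this order,

$$
\begin{aligned}
\sum_{k\in L}(\alpha_kx_k+\beta_ky_k)&\le\sum_{k\in K}\tilde f(a_k+m_ky_k,e_{g(k)})\le\tilde f(z,v)\\
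&\le\max\{\gamma(S)-1,\ z-\rho(S)\}\le\gamma(S)-1+s.
\end{aligned}
$$

The last expression is the slack of (1). □

### 3.3 The domain of superadditivity

We now show that the threshold in Theorem 2 is necessary. Nothing above depends on this subsection.

*Example 1* Let $C=C_U$ consist of three items in groups $1,2,3$, each with $a_k=m_k=1$, and let $b=5$. Then $\Gamma=1$ and $\gamma_k=\rho_k=1$. By (6),

$$
\tilde f(1,e_1+e_2)=\tilde f(2,0)=\tilde f(3,e_1+e_2)=1.
$$

Thus $\tilde f(1,e_1+e_2)+\tilde f(2,0)>\tilde f(3,e_1+e_2)$, and $\tilde f$ is not superadditive on all of $[0,\infty)\times\{0,1\}^G$.

Here $\theta(e_1+e_2)=2$. The offending point $(1,e_1+e_2)$ is the sum of $(\frac12,e_1)$ and $(\frac12,e_2)$, both of which meet the threshold. So the domain is not closed under addition, and the two-term inequality cannot simply be iterated. This is why Theorem 2 treats all summands together.

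**Proposition 2** *If $z<\theta(v)$, there is a $z'>0$ with $\tilde f(z,v)+\tilde f(z',0)>\tilde f(z+z',v)$.*

*Proof* Let $\mu=\xi(C_v)-\theta(v)\ge1$, $H=\{k\in C:\xi_k>\mu\}$ and $z'=\xi(H)+\mu$. Then $H\subseteq C^+\setminus C_v$ and $z+z'<\xi(C_v\cup H)$. Taking $S=C_v\cup H$ in (6) gives

$$
\tilde f(z+z',v)<\gamma(C_v)+|H|.
$$

Since $\tilde f(z,v)\ge\gamma(C_v)-1$, it suffices to prove that $\tilde f(z',0)\ge|H|+1$.

Let $(B,s)$ be feasible in (5) for $(z',0)$, and put $d=|B|-|H|-1$. The set $H$ maximizes $\xi(T)-\mu|T|$ over $T\subseteq C$, so $\xi(B)\le z'+\mu d$. Feasibility then gives $\mu d+s\ge1$. It follows that $d+s\ge1$: this is clear if $d\ge1$, and otherwise $d\le0$ and $d\ge\mu d$. The value of $(B,s)$ is therefore $|B|+s-1=|H|+d+s\ge|H|+1$. □

Hence $\{(z,v):z\ge\theta(v)\}$ is the unique largest set of summands that contains $[0,\infty)\times\{0\}$ and on which $\tilde f$ is superadditive.

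## 4 Final comments

For nonnegative weights and disjoint GUB constraints, we derived the lifting result of [1] from formula (6) and one greedy packing, and we determined exactly which summands can be allowed. Some questions remain:

- Does a similar argument apply when the GUB constraints are replaced by the cardinality constraints of [12]?
- Can it simplify the superadditivity proofs for the binary cover functions of [5,8]?
- What replaces the threshold when some $a_k$ are negative, a case left open in [1]?

## Appendix: Extended proofs

### Proof of Theorem 1

We use the standard indirect method, in the coordinates indexed by $C$. Validity is Corollary 1 with $L=\emptyset$. Unless stated otherwise, the points below have $y=0$ on $C\setminus C_U$. In the notation (2), such a point satisfies the knapsack constraint when $\xi(S)+s\ge\Gamma$, and it is tight for (1) when $\gamma(S)+s/\Gamma=1$. The point $x=\mathbf 1$, $y=0$ is feasible and not tight, so the face defined by (1) is proper.

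Let $\pi x+\sigma y=\pi_0$ hold on this face. The face contains all points with $x=\mathbf 1$ and $s=\Gamma$. Since $0<\Gamma<m(C_U)$, these include a relatively open part of the hyperplane $s=\Gamma$ in the variables $y_k$, $k\in C_U$. So $\sigma$ is a multiple of $m$ on $C_U$. After subtracting a multiple of (1), written as an equation, we may assume that $\sigma=0$ on $C_U$. Then $\pi(C)=\pi_0$.

For $j\in C$, take a point with $S=\{j\}$ and $s=\max\{0,\Gamma-\xi_j\}$. It exists because $s>0$ only if $j\notin C^+$, and $m(C_U\cap C^+)>\Gamma$. It lies on the face, so $\pi_j=0$. Thus $\pi=0$ and $\pi_0=0$.

Finally, take this point for some $j\in C_U\cap C^+$. It leaves $\xi_j-\Gamma>0$ units of capacity unused. Any $y_k$ with $k\in C\setminus C_U$ can therefore be raised slightly without leaving the face, which gives $\sigma_k=0$. So every equation of the face is a multiple of (1), and the face is a facet. □
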